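# On density estimation with incomplete data: a sharp transfer of complete-data guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study density estimation in Hellinger distance from $n$ iid records with coordinates missing at random. The missingness patterns are arbitrary and the mechanism is unknown, subject only to the probability of a complete record being everywhere at least $\pi_0>0$. Take any estimator that uses at most $(1-\eta)n\pi_0$ complete observations. We prove that there is an incomplete-data estimator with the following property. At every density where the first has squared error $\epsilon$, the second has squared error $O((\epsilon+t/n)/(\eta^2\pi_0))$, with additional failure probability at most $4e^{-t}$. No entropy, smoothness, support or likelihood-ratio condition is needed. In the worst case over classes of densities, neither the effective sample size $n\pi_0$ nor the further factor $1/\pi_0$ can be improved. The estimator is obtained by a minimax argument, and no claim is made about computing it.

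**Keywords:** Missing at random, Hellinger distance, exponential bound, minimax risk, selection probability.

## 1 Introduction

Several authors have asked how much of the theory of density estimation survives when data are missing at random (MAR). Mojirsheibani, Manley and Pouliot (2017) obtained an exponential bound for the Hellinger error of an inverse-weighted maximum likelihood estimator when one block of variables may be missing. More recent work allows non-monotone patterns and avoids estimating the selection probabilities. Chérief-Abdellatif and Näf (2026) prove posterior contraction theorems, reaching the complete-data minimax rate for Hölder densities up to logarithmic factors. Zou, Hu, Kremling and Näf (2026) give a general rate for sieve maximum likelihood, in which missingness enters through a constant related to positivity.

Each of these results analyzes a particular procedure under conditions on a class, a prior or a sieve. Here we show that the Hellinger guarantee of *every* complete-data estimator can be transferred to MAR data with positivity. We also determine the worst-case cost of the transfer up to numerical constants.

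### 1.1 Background and notation

Let $Z\in\mathbb R^d$ have density $g$, and let $\xi\subseteq[d]=\{1,\dots,d\}$ be the random set of its observed coordinates. The data $O_1,\dots,O_n$ are independent copies of $O=(\xi,Z_\xi)$. The Hellinger distance $\rho$ is defined by
$$\rho^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2=1-\int\sqrt{fg}.$$
A *complete-data estimator of size* $m\ge0$ is a jointly Borel function $T(z_1,\dots,z_m;z)$ that is a density in $z$. An estimator of size $0$ is a fixed density. For $Z_1,\dots,Z_m$ iid with density $g$, write
$$p_T(g,\epsilon)=\mathbb P\{\rho^2(T(Z_1,\dots,Z_m),g)>\epsilon\}.$$

Our starting point is Theorem 4 of Mojirsheibani et al. (2017). There $Z=(X,V)$, only $V$ can be missing, and $g$ belongs to a class $\mathcal G$. The selection probability is bounded below and has bounded derivatives. The density of $X$ has bounded derivatives and is bounded away from zero on a compact support. For each $\epsilon>0$ and all sufficiently large $n$, their estimator $\tilde g_n$ satisfies
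$$\mathbb P\{\rho^2(\tilde g_n,g)>\epsilon\}\le 8\,\mathbb E\big[\mathcal N_1(c\epsilon,\mathcal G/g,(Z_i)_{i\le n})\big]e^{-c'n\epsilon^2}+\tau_n(\epsilon).\tag{1}$$
Here $\mathcal N_1$ is the empirical $L_1$ covering number, and $\tau_n$ accounts for estimating the selection probability. With a kernel of bandwidth $h$, it equals $6n\exp(-c''nh^{\dim X}\epsilon^2)$.

### 1.2 The difficulty with an unknown mechanism

If the selection probabilities were known, rejection sampling would extract about $n\pi_0$ independent draws from $g$. When they are unknown, such a subsample is still present, but we cannot locate it. Without smoothness, even the mean of a bounded missing variable then has no uniformly consistent estimator (Robins and Ritov 1997).

A general device from robust learning is to run $T$ on all subsamples of size $m$ and select among the results (Hopkins et al. 2022; Ben-David et al. 2023). Selection adds a term of order $n^{-1}\log\binom nm$ to the squared error. This term does not vanish when $m$ is proportional to $n$. Balancing it against a complete-data rate $1/m$ yields only about $n^{-1/2}$. We remove this loss by giving the subsamples suitable data-dependent weights.

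### 1.3 Summary of main results

1. Under MAR and positivity alone, Theorem 3 converts any complete-data tail bound into an incomplete-data tail bound. It holds for every $n$ and separately at every density. In particular, for a different estimator, it removes the smoothness and support assumptions behind (1) and replaces $\tau_n(\epsilon)$ by $4e^{-cn\pi_0\epsilon}$ (Example A).

2. Theorem 4 gives the resulting comparison of minimax risks for every class of densities, with matching worst-case lower bounds. For example, a complete-data rate $n^{-\alpha}$, $0<\alpha\le1$, becomes at worst $\min\{1,\pi_0^{-1}(n\pi_0)^{-\alpha}\}$, and some class attains this order.

The main new ingredient is Theorem 1, which constructs the weights.

## 2 Main results

We use two assumptions.

**(A1)** $\mathbb P\{\xi=s\mid Z=z\}=\pi_s(z_s)$, where the functions $\pi_s\ge0$ are Borel and $\sum_{s\subseteq[d]}\pi_s(z_s)=1$ for all $z$.

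**(A2)** $\pi_{[d]}(z)\ge\pi_0>0$ for all $z$.

Let $\mathcal M(\pi_0)$ be the set of mechanisms $\pi=(\pi_s)$ satisfying both. When only the block $V$ can be missing, the assumptions say that the selection probability is a function of $X$ and is at least $\pi_0$.

For a density $f$ and a record $o=(s,y)$, let $f[o]$ be the marginal density of the coordinates in $s$, evaluated at $y$. We take $f[o]=1$ when $s$ is empty, and $f[o]=0$ on the null set where the marginal integral is infinite. Let $\mu$ be Lebesgue measure on each component $\{s\}\times\mathbb R^s$, with unit mass for the empty pattern, and put $d\mu_\pi(s,y)=\pi_s(y)\,d\mu(s,y)$. By (A1), every $f[\cdot]$ is a probability density with respect to $\mu_\pi$, and $O$ has density $g[\cdot]$. This is the ignorability property of Rubin (1976).

### 2.1 Weighting and selecting subsamples

**(a) The weights.** Fix $0<\theta\le1/4$, put $N=\lfloor(1-\theta)n\rfloor$, and let $T$ have size $m\le N$. For each $m$-element set $I\subseteq[N]$, let $T_I=T((Z_i)_{i\in I})$ if all records in $I$ are complete. Otherwise let $T_I=T(0,\dots,0)$.

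**Theorem 1** *There is a probability vector $(w_I)$, a Borel function of $O_1,\dots,O_N$, with the following property. For every density $g$, every $\pi_0\in(0,1]$, every $\pi\in\mathcal M(\pi_0)$ and all $\epsilon\ge0$, $t>0$,*
$$\mathbb P\Big\{-\log\sum_I w_Ie^{-n\rho^2(T_I,g)}>\frac{19n\epsilon}{\theta}+6t\Big\}\le p_T(g,\epsilon)+\mathbb P\{\mathrm{Bin}(N,(1-\theta)\pi_0)<m\}+\tfrac32e^{-t}.$$

The number of subsamples does not appear in this bound. The proof is in the Appendix.

**(b) The selection.** The remaining records are used to choose one candidate. The next result adapts the $\rho$-estimation of Baraud and Birgé (2018, 2020) to MAR data. Its use of a Kullback–Leibler penalty is close to Khribch and Alquier (2026). We claim no novelty for the method, and prove the form we need in the Appendix.

**Theorem 2** *Let $(f_a)$ be finitely many densities and $(\omega_a)$ a probability vector. There is a Borel rule, not depending on $\pi$ or $\pi_0$, that selects an index $\hat a$ from $k\ge1$ records and has the following property. Under (A1) and (A2), for every $g$ and $t>0$, with probability at least $1-e^{-t}$,*
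$$\pi_0\,\rho^2(f_{\hat a},g)\le\frac{512}{k}\Big(1+2t-2\log\sum_a\omega_ae^{-k\rho^2(f_a,g)}\Big).$$

### 2.2 Density estimation

We allow several complete-data estimators at once. This permits adaptation to the model and to $\pi_0$. Put $C=4\times10^5$.

**Theorem 3** *Let $n\ge1$ and $0<\eta<1$. Let $(T_j)$ be finitely many complete-data estimators of sizes $(m_j)$, and let $\lambda_j>0$ with $\sum_j\lambda_j=1$. There is an estimator $\hat g_n$ based on $O_1,\dots,O_n$, and determined by these inputs alone, such that*
$$\mathbb P\left\{\rho^2(\hat g_n,g)>\frac{C}{\eta^2\pi_0}\Big(\epsilon+\frac{t+\log(1/\lambda_j)}{n}\Big)\right\}\le p_{T_j}(g,\epsilon)+4e^{-t}\tag{2}$$
*for every density $g$, every $\pi_0\in(0,1]$, every $\pi\in\mathcal M(\pi_0)$, every $j$ with $m_j\le(1-\eta)n\pi_0$, and all $\epsilon\ge0$, $t>0$. Moreover, $\hat g_n$ is always a value of one of the $T_j$.*

The last assertion means that constraints shared by the $T_j$, such as membership in $\mathcal G$, are preserved.

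The theorem also gives strong consistency without knowledge of $\pi_0$. Suppose that $T_k$ has size $k$ and that $\sum_kp_{T_k}(g,\epsilon)<\infty$ for all $\epsilon>0$. Build $\hat g_n$ from $T_0,\dots,T_n$ with equal weights and $\eta=1/2$, and apply (2) with $j=\lfloor n\pi_0/2\rfloor$ and $t=n\epsilon$. Each $j$ arises from at most $1+2/\pi_0$ values of $n$. The bounds are therefore summable, and $\rho(\hat g_n,g)\to0$ almost surely.

PROOF OF THEOREM 3.

Take $\theta=\eta/4$ and $N=\lfloor(1-\theta)n\rfloor$. Discard the estimators with $m_j>N$, about which (2) asserts nothing. If none remains, any fixed value of one of the $T_j$ will do.

Theorem 1 supplies candidates $T_{j,I}$ and weights $w_{j,I}$ for each remaining $j$. Give $T_{j,I}$ the weight $\lambda_jw_{j,I}$. Let $\hat g_n$ be the candidate selected by Theorem 2 from the last $k=n-N\ge\eta n/4$ records.

Fix $g,\pi_0,\pi,j,\epsilon,t$. We may assume that $1\le t\le\eta^2n\pi_0/8$. Indeed, for smaller $t$ the right side of (2) exceeds one, and for larger $t$ the threshold exceeds one.

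The binomial variable in Theorem 1 has mean between $(1-2\theta)n\pi_0-1$ and $n\pi_0$, while $m_j-1\le(1-4\theta)n\pi_0-1$. Chernoff's inequality gives
$$\mathbb P\{\mathrm{Bin}(N,(1-\theta)\pi_0)<m_j\}\le e^{-2\theta^2n\pi_0}\le e^{-t}.$$
Since $k\le n$, Theorem 1 now shows that, outside an event of probability at most $p_{T_j}(g,\epsilon)+\frac52e^{-t}$,
$$-\log\sum_{j',I}\lambda_{j'}w_{j',I}\,e^{-k\rho^2(T_{j',I},g)}\le\log\frac1{\lambda_j}+\frac{76n\epsilon}{\eta}+6t.$$
Apply Theorem 2 conditionally on the first $N$ records. Outside a further event of probability at most $e^{-t}$,
$$\pi_0\rho^2(\hat g_n,g)\le\frac{2048}{\eta n}\Big(\frac{152n\epsilon}{\eta}+15t+2\log\frac1{\lambda_j}\Big).$$
As $2048\cdot152<C$, this proves (2). □

### 2.3 Minimax risks and sharpness

For a class $\mathcal G$, define the complete-data and incomplete-data minimax risks
$$R_m(\mathcal G)=\inf_{T\text{ of size }m}\ \sup_{g\in\mathcal G}\mathbb E\rho^2(T,g),\qquad R_n^*(\mathcal G,\pi_0)=\inf_{\hat g_n}\ \sup_{g\in\mathcal G,\ \pi\in\mathcal M(\pi_0)}\mathbb E\rho^2(\hat g_n,g).$$
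Call $(r_k)_{k\ge1}$ a *rate* if $r_1=1$, $r_k$ is nonincreasing, and $kr_k$ is nondecreasing. Examples are $r_k=k^{-\alpha}$ for $0<\alpha\le1$.

**Theorem 4** *(i) For every class $\mathcal G$, every $0<\eta<1$ and every integer $0\le m\le(1-\eta)n\pi_0$,*
$$R_n(\mathcal G)\le R_n^*(\mathcal G,\pi_0)\le\frac{2C}{\eta^2\pi_0}\Big(R_m(\mathcal G)+\frac4n\Big).$$
*In particular, if $(r_k)$ is a rate and $R_k(\mathcal G)\le r_k$ for all $k\ge1$, then*
$$R_n^*(\mathcal G,\pi_0)\le64C\min\{1,\ r_{\lceil n\pi_0\rceil}/\pi_0\}.\tag{3}$$

*(ii) For every rate $(r_k)$ there is a countable class $\mathcal G$ of densities on $\mathbb R^2$ such that $R_k(\mathcal G)\le r_k$ for all $k\ge1$ and, for all $n\ge1$ and $\pi_0\in(0,1]$,*
$$R_n^*(\mathcal G,\pi_0)\ge\tfrac1{128}\min\{1,\ r_{\lceil n\pi_0\rceil}/\pi_0\}.$$

*(iii) For all $n,m\ge1$, $\pi_0\in(0,1]$ and $\delta>0$, there is a finite class $\mathcal G$ on $\mathbb R^2$ with*
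$$R_m(\mathcal G)\le\delta,\qquad R_n^*(\mathcal G,\pi_0)\ge\mathbb P\{\mathrm{Bin}(n,\pi_0)<m\}-\delta.$$

*The lower bounds in (ii) and (iii) hold even if $Z=(X,V)$ and only $V$ can be missing.*

Part (ii) shows that (3) is sharp in $n$ and $\pi_0$ simultaneously. In (iii), the binomial probability tends to one if $m\ge(1+\eta)n\pi_0$ and $n\pi_0\to\infty$. Hence $1-\eta$ cannot be replaced by $1+\eta$ in Theorem 3, whatever the constant.

PROOF OF THEOREM 4.

*Part (i).* The first inequality holds because $\mathcal M(\pi_0)$ contains the mechanism under which nothing is missing. For the second, apply (2) to a single estimator with $\epsilon=u$ and $t=nu$, and integrate over $u>0$.

The loss is at most one, so (3) is trivial if $n\pi_0<2$, because $r_2\ge1/2$. Otherwise take $\eta=1/2$ and $m=\lfloor n\pi_0/2\rfloor$. Then $\lceil n\pi_0\rceil\le4m$, so $r_m\le4r_{\lceil n\pi_0\rceil}$. Also $1/n\le r_n\le r_{\lceil n\pi_0\rceil}$. This gives (3).

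*Part (ii).* To an integer-valued function $\ell$ on $[0,1)$, whose values we call labels, associate the density
$$g_\ell(x,v)=\mathbb I\{0\le x<1,\ \lfloor v\rfloor=\ell(x)\}.\tag{4}$$
Then $\rho^2(g_\ell,g_{\ell'})$ is the Lebesgue measure of $\{\ell\ne\ell'\}$.

For integers $m\ge1$ and $K\ge2$, fix disjoint intervals $A,B\subset[0,1)$ of lengths
$$a=\tfrac1{16}\min(1,Kr_m),\qquad b=\tfrac1{2m}.$$
The class $\mathcal G_{m,K}$ consists of the following labelings. Divide $A$ into any number $M$ of equal cells. Give each cell the label $0$ or $1$, so that the less frequent label has frequency at most $2/K$. On $B$, use a single integer label that encodes $M$ and all the cell labels. Elsewhere use $0$. The idea of a rare region that identifies the distribution is taken from Ben-David et al. (2023), who credit an earlier construction of Lechner and Ben-David.

Translate the classes $\mathcal G_{m,K}$ to disjoint unit intervals of the $x$-axis, and let $\mathcal G$ be their union. One observation reveals $(m,K)$.

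Consider $k\ge1$ complete observations. If one falls in $B$, return the true density. Otherwise give all of $A$ the label of the first observation in $A$, using $0$ if there is none, and use $0$ elsewhere. If the minority frequency is $q$ and some observation lies in $A$, the expected error on $A$ is $2q(1-q)a\le4a/K\le r_m/4$. Thus the risk is at most
$$a(1-a)^k+(b+r_m/4)(1-b)^k\le\frac2{ek}+\frac{r_m}4e^{-k/(2m)}\le\Big(\frac2e+\frac14\Big)r_k\le r_k.$$
Here we used $1/k\le r_k$, $r_m\le\max(1,k/m)\,r_k$ and $xe^{-x/2}\le1$.

For the lower bound, take $m=\lceil n\pi_0\rceil$ and $K=\lfloor1/\pi_0\rfloor+1$. Draw a fair bit $\sigma$ and independent Bernoulli$(1/K)$ variables $e_1,\dots,e_M$. Give cell $i$ the label $\sigma+e_i$ modulo $2$. Let the probability of observing $V$ be $(K-1)\pi_0$ on cells with $e_i=1$, and $\pi_0$ everywhere else. This is a function of $x$ with values in $[\pi_0,1]$. As $M\to\infty$, the resulting density belongs to $\mathcal G_{m,K}$ with probability tending to one.

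Let $\Omega$ be the observable event that no record in $B$ is complete and no cell of $A$ contains two records. Then
$$\mathbb P(\Omega)\ge1-n\pi_0b-n^2/M\ge\tfrac12-n^2/M.$$
Given $\sigma$, a record in a cell of $A$ is complete with label $\sigma$ with probability $(1-1/K)\pi_0$. It is complete with the other label with probability $K^{-1}(K-1)\pi_0$. These two probabilities are equal, and distinct cells are independent given $\sigma$. Hence, on $\Omega$, the likelihood depends neither on $\sigma$ nor on the $e_i$ of unvisited cells. Given the data, each unvisited cell therefore has a fair binary label.

On the vertical strip over such a cell, the two possible root densities $u_0,u_1$ satisfy $\|u_0-u_1\|_2^2=2a/M$. The conditional expected loss of any estimator on that strip is at least $\frac18\|u_0-u_1\|_2^2=a/(4M)$. For large $M$ the Bayes risk is thus at least
$$\Big(\frac12-\frac{n^2}M\Big)(M-n)\frac a{4M}.$$
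The loss is bounded, so letting $M\to\infty$ gives $R_n^*(\mathcal G,\pi_0)\ge a/8$. Since $K>1/\pi_0$, the claim follows.

*Part (iii).* We use the polynomial secret sharing of Shamir (1979). Take a prime $P>m$ and divide $[0,1)$ into $P$ equal cells. In (4), label the cells by the values of a polynomial of degree less than $m$ over $\mathbb F_P$. Observations in $m$ distinct cells determine the polynomial, so $R_m(\mathcal G)\le m^2/P$.

Now draw the polynomial uniformly, and observe $V$ with constant probability $\pi_0$. Suppose that fewer than $m$ records are complete. Given the data, the label of every cell without a complete record is uniform on $\mathbb F_P$. By the Cauchy–Schwarz inequality, these cells contribute at most $P^{-1/2}$ to the conditional expectation of $\int\sqrt{\hat g_ng}$. The other cells contribute at most $\sqrt{m/P}$. Therefore
$$R_n^*(\mathcal G,\pi_0)\ge\mathbb P\{\mathrm{Bin}(n,\pi_0)<m\}\Big(1-\frac{1+\sqrt m}{\sqrt P}\Big).$$
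Take $P$ large. □

**Remarks.**

If $\pi$ is known, retain each complete record with probability $\pi_0/\pi_{[d]}(Z_i)$. This produces $\mathrm{Bin}(n,\pi_0)$ independent draws from $g$, and hence a minimax risk of at most $R_{\lfloor n\pi_0/2\rfloor}(\mathcal G)+e^{-n\pi_0/8}$. For the class in Theorem 4(ii) this is $O(r_{\lceil n\pi_0\rceil})$. The extra factor $1/\pi_0$ is thus the worst-case cost of not knowing the mechanism, although particular classes may cost less. Amortila et al. (2024) study a related amplification of error for misspecified least squares under covariate shift.

The weights in Theorem 1 come from a compactness argument, and the constant $C$ has not been optimized. Theorem 3 describes what is statistically attainable. It does not assert that the inverse-weighted estimator in (1) attains it.

## 3 Examples

The following examples are analytical. In each we assume (A1) and (A2) and take $\eta=1/2$.

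**Example A.** *[Maximum likelihood.]* Let $g\in\mathcal G$, and suppose that $f/g\le B$ on $\{g>0\}$ for all $f\in\mathcal G$. Such a bound is also implicit in the proof of (1), which uses an inequality for bounded classes. Let $T$ be a Borel maximum likelihood estimator of size $m=\lfloor n\pi_0/2\rfloor\ge1$, and assume the usual measurability of suprema.

Lemmas 4.1 and 4.2 of van de Geer (2000) bound $\rho^2(T,g)$ by eight times the uniform deviation of the empirical means of $\log((f+g)/(2g))$, $f\in\mathcal G$. These functions are bounded in absolute value by $b=\log(1+B)$ and are $1$-Lipschitz in $f/g$. By Pollard (1984, pp. 26–27), the deviation exceeds $u$ with probability at most $8\,\mathbb E[\mathcal N_1(u/8,\mathcal G/g,(Z_i)_{i\le m})]e^{-mu^2/(128b^2)}$. Theorem 3 then gives, for a numerical constant $c>0$ and all $\epsilon>0$,
$$\mathbb P\{\rho^2(\hat g_n,g)>\epsilon\}\le8\,\mathbb E\big[\mathcal N_1(c\pi_0\epsilon,\mathcal G/g,(Z_i)_{i\le m})\big]e^{-cm\pi_0^2\epsilon^2/b^2}+4e^{-cn\pi_0\epsilon}.$$
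Compared with (1), the bandwidth, the smoothness and support assumptions, and the unspecified threshold on $n$ have disappeared. Any sharper complete-data bound can be used in place of the first term.

**Example B.** *[Smooth densities.]* Suppose that $\mathcal G$ is covered by $M$ Hellinger balls of radius $\sqrt\epsilon$. Use their centers as estimators of size $0$, with equal weights. For $g\in\mathcal G$, with probability at least $1-4e^{-t}$,
$$\rho^2(\hat g_n,g)\le\frac{4C}{\pi_0}\Big(\epsilon+\frac{t+\log M}n\Big).$$
If the root densities lie in a Hölder ball of order $\beta>0$ on $[0,1]^d$, then $\log M=O(\epsilon^{-d/(2\beta)})$ (Kolmogorov and Tikhomirov 1961). This yields the rate $\pi_0^{-1}n^{-2\beta/(2\beta+d)}$, with no logarithmic factor. This special case needs only Theorem 2.

**Example C.** *[Log-concave densities.]* The class of all log-concave densities on $\mathbb R^d$, $d\ge2$, has no finite cover by small Hellinger balls. Its complete-data minimax risk is $O_d(k^{-2/(d+1)}\log k)$; see Kim and Samworth (2016) for $d=2,3$ and Kur et al. (2019) for $d\ge4$. For $n\pi_0\ge2$, Theorem 4(i) gives
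$$R_n^*(\mathcal G,\pi_0)=O_d\big(\pi_0^{-1}(n\pi_0)^{-2/(d+1)}\log(n\pi_0)\big),$$
with no restriction on location, scale or support.

## 4 Appendix

The proofs of Theorems 1 and 2 use two lemmas, which are proved at the end. Both assume (A1) and that $O$ is generated by $(g,\pi)$. Write
$$\rho_\pi^2(f,g)=\frac12\int\big(\sqrt{f[o]}-\sqrt{g[o]}\big)^2\,d\mu_\pi(o).$$

**Lemma 1** *(i) We have $\rho_\pi^2\le\rho^2$. Under (A2), also $\rho_\pi^2\ge\pi_0\rho^2$.*

*(ii) Let $f$ be a density, $L=f[O]/g[O]$ and $0<\theta<1$. Then*
$$\mathbb EL\le1,\qquad\mathbb E\frac1{\theta+(1-\theta)\sqrt L}\le\exp\{2\rho^2(f,g)/\theta\}.$$

**Lemma 2** *For densities $f_a,f_b$, put $h_a=\rho_\pi^2(f_a,g)$, $h_b=\rho_\pi^2(f_b,g)$ and*
$$\psi_{ab}(o)=\frac{\sqrt{f_b[o]}-\sqrt{f_a[o]}}{\sqrt{f_b[o]}+\sqrt{f_a[o]}},$$
*with $0/0=0$. Then $\mathbb E\exp\{\psi_{ab}(O)/32\}\le\exp\{(21h_a-h_b)/256\}$.*

The function $\psi_{ab}$, and moment bounds of the kind behind Lemma 2, are due to Baraud and Birgé (2018).

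PROOF OF THEOREM 1.

The main observation is that the ignorable posterior can be updated in any order. In the analysis, we may therefore update it first on the hidden iid subsample.

Three familiar devices enter. We average posteriors over random subsamples, as in bagged posteriors (Bühlmann 2014; Huggins and Miller 2019). This keeps likelihood factors away from zero, much as the averaged density does in van de Geer (2000, Ch. 4). We then remove the prior by the classical minimax argument (Le Cam 1986; see Blanc 2026 for a recent use in robust learning).

*Step 1: the hidden subsample.* Fix a triple $\gamma=(g,\pi,\pi_0)$ with $\pi\in\mathcal M(\pi_0)$. Generate the first $N$ records as follows. Draw $Z_i$ from $g$ and, independently, $\zeta_i\sim\mathrm{Bernoulli}(\pi_0)$. If $\zeta_i=1$, make the record complete. Otherwise use the mechanism
$$\pi'_s=\frac{\pi_s-\pi_0\mathbb I\{s=[d]\}}{1-\pi_0},$$
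which satisfies (A1) and is not needed when $\pi_0=1$. The vector $\mathbf O=(O_1,\dots,O_N)$ has the correct law.

Independently, form $J\subseteq[N]$ by including each index with probability $1-\theta$. Let $\Omega$ be the event that at least $m$ indices $i\in J$ have $\zeta_i=1$. Then
$$\mathbb P(\Omega^c)=\mathbb P\{\mathrm{Bin}(N,(1-\theta)\pi_0)<m\}.\tag{5}$$
On $\Omega$, let $S$ consist of the first $m$ such indices, and put
$$Q=\{i\le N:\zeta_i=0\text{ or }i>\max S\},\qquad\Delta=\rho(T_S,g),$$
where $\max\emptyset=0$. Off $\Omega$, give $S$ a dummy value.

On $\Omega$, the set $J$ is the disjoint union of $S$ and $J\cap Q$. Specifying $(\zeta,S)$ constrains membership in $J$ only outside $Q$. Hence, conditionally on $(\zeta,S)$ and on $\Omega$, the following are mutually independent:

- the records in $S$, which are complete and have density $g$;
- the records in $Q$, each generated from $g$ by a mechanism satisfying (A1);
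- the indicators $\mathbb I\{i\in J\}$, $i\in Q$, which are Bernoulli$(1-\theta)$.

For a weight rule $w$, define
$$\Phi=\sum_Iw_I(\mathbf O)e^{-n\rho^2(T_I,g)},\qquad F_\gamma(w)=\mathbb E_\gamma\Big[\mathbb I_\Omega\big(e^{-\kappa n\Delta^2}/\Phi\big)^{1/6}\Big],$$
where $\kappa=9+16/\theta\le19/\theta$. It suffices to find one rule $w$ with
$$F_\gamma(w)\le3/2\quad\text{for all }\gamma.\tag{6}$$
Indeed, $\mathbb P(\Omega\cap\{\Delta^2>\epsilon\})\le p_T(g,\epsilon)$, so (5), (6) and Markov's inequality give the theorem.

*Step 2: a finite prior.* Take finitely many triples $\gamma_l$, with densities $g_l$ and prior probabilities $p_l>0$. We construct $w$ such that
$$\sum_lp_lF_{\gamma_l}(w)\le4/3.\tag{7}$$
For $J\subseteq[N]$, let $\Pi_J(l)$ be proportional to $p_l\prod_{i\in J}g_l[O_i]$. If the normalizing sum vanishes, use the prior. Let $I(l)$ be the first set $I$, in a fixed order, that minimizes $\rho(T_I,g_l)$. Define
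$$w_I(\mathbf O)=\mathbb E\Big[\sum_l\Pi_J(l)\,\mathbb I\{I(l)=I\}\ \Big|\ \mathbf O\Big].$$
This expectation is over $J$ only, so $w$ is a function of the observed data.

Let one of the triples be the true one, with density $g$. Put
$$\Phi_J=\sum_l\Pi_J(l)e^{-n\rho^2(T_{I(l)},g)},\qquad W=\mathbb E[\Phi_J\mid\mathbf O,\zeta,S].$$
Since $\Phi=\mathbb E[W\mid\mathbf O]$,
$$\mathbb E[W/\Phi]=1.\tag{8}$$

Work now on $\Omega$, and define
$$A=\{l:\rho(g_l,T_S)\le\Delta\},\qquad U=\Pi_S(A).$$
The true index belongs to $A$, so $U>0$ almost surely. For $l\in A$ we have $\rho(g_l,g)\le2\Delta$ and $\rho(T_{I(l)},g_l)\le\Delta$. Thus $\rho(T_{I(l)},g)\le3\Delta$, and
$$\Phi_J\ge e^{-9n\Delta^2}\Pi_J(A).\tag{9}$$

Put $L_{li}=g_l[O_i]/g[O_i]$. Updating first on $S$ gives $\Pi_J(A)=a_J/b_J$, where
$$a_J=\sum_{l\in A}\Pi_S(l)\prod_{i\in J\cap Q}L_{li},\qquad b_J=\sum_l\Pi_S(l)\prod_{i\in J\cap Q}L_{li}.$$
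The term of the true index makes $b_J$ positive almost surely. Write $\mathbb E'$ for expectation given $(\mathbf O,\zeta,S)$, and set
$$\Lambda=\mathbb E'b_J=\sum_l\Pi_S(l)\prod_{i\in Q}\big(\theta+(1-\theta)L_{li}\big),$$
$$H=\sum_{l\in A}\frac{\Pi_S(l)}U\prod_{i\in Q}\big(\theta+(1-\theta)\sqrt{L_{li}}\big).$$
Concavity of the square root gives $\mathbb E'\sqrt{a_J}\ge\sqrt U\,H$. By (9) and the Cauchy–Schwarz inequality,
$$W\ge e^{-9n\Delta^2}\,\mathbb E'\frac{a_J}{b_J}\ge e^{-9n\Delta^2}\frac{(\mathbb E'\sqrt{a_J})^2}{\mathbb E'b_J}\ge e^{-9n\Delta^2}\frac{UH^2}\Lambda.$$
With $Y=e^{-8n\Delta^2/\theta}/H$, this gives $e^{-\kappa n\Delta^2}/\Phi\le(W/\Phi)\,\Lambda\,(U^{-1/2})^2\,Y^2$. The arithmetic–geometric mean inequality yields
$$\big(e^{-\kappa n\Delta^2}/\Phi\big)^{1/6}\le\tfrac16\big(W/\Phi+\Lambda+2U^{-1/2}+2Y\big).\tag{10}$$

Condition on $(\zeta,S,(Z_i)_{i\in S})$. This fixes $\Pi_S$, $A$, $U$ and $\Delta$, and leaves the records in $Q$ independent. By Lemma 1(ii), the conditional mean of $\Lambda$ is at most one. By convexity of $x\mapsto1/x$, Lemma 1(ii) and the bound $\rho^2(g_l,g)\le4\Delta^2$ on $A$, the conditional mean of $1/H$ is at most $e^{8n\Delta^2/\theta}$. Therefore
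$$\mathbb E[\mathbb I_\Omega\Lambda]\le1,\qquad\mathbb E[\mathbb I_\Omega Y]\le1.\tag{11}$$

Only the term $U^{-1/2}$ requires averaging over the prior. For $\mathbf z\in(\mathbb R^d)^m$, let $\Pi(\cdot\mid\mathbf z)$ be the ordinary complete-data posterior, and put
$$u(l,\mathbf z)=\Pi\big(\{l':\rho(g_{l'},T(\mathbf z))\le\rho(g_l,T(\mathbf z))\}\mid\mathbf z\big).$$
If $l$ is drawn from $\Pi(\cdot\mid\mathbf z)$, then $u(l,\mathbf z)$ is a distribution function evaluated at its own random variable. Hence $\mathbb P\{u\le x\}\le x$ for $x\in[0,1]$, and the mean of $u^{-1/2}$ is at most $\int_0^1x^{-1/2}dx=2$. Step 1 and Bayes' formula now give
$$\sum_lp_l\,\mathbb E_{\gamma_l}[\mathbb I_\Omega U^{-1/2}]\le\sum_lp_l\int u(l,\mathbf z)^{-1/2}\prod_{i=1}^mg_l(z_i)\,d\mathbf z\le2.\tag{12}$$
Substituting (8), (11) and (12) into (10) bounds the left side of (7) by $(1+1+4+2)/6=4/3$.

*Step 3: removing the prior.* Let $\nu$ be a probability measure equivalent to $\mu^{\otimes N}$. The weight rules form a closed, bounded, convex subset of a finite power of $L_2(\nu)$, and hence a weakly compact set.

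The quantity $\Phi$ is linear in $w$ and lies in $[e^{-n},1]$. So each $F_\gamma$ is convex. It is also norm-continuous, by bounded convergence, because the law of $\mathbf O$ is absolutely continuous with respect to $\nu$. Each set $\{w:F_\gamma(w)\le3/2\}$ is therefore weakly compact.

These sets have the finite intersection property. Otherwise, for some $\gamma_1,\dots,\gamma_q$, the convex set
$$\{x\in\mathbb R^q:\text{for some }w,\ x_l\ge F_{\gamma_l}(w)\text{ for all }l\}$$
would be disjoint from the open convex set $(-\infty,3/2)^q$. A separating hyperplane would give a probability vector $(p_l)$ with $\sum_lp_lF_{\gamma_l}(w)\ge3/2$ for every $w$. After dropping the indices with $p_l=0$, this contradicts (7).

The full intersection is thus nonempty. Choose a Borel representative of one of its elements, modified on a null set so that it is everywhere a probability vector. It satisfies (6). □

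PROOF OF THEOREM 2.

Discard the indices with $\omega_a=0$. For probability vectors $\alpha,\beta$, define
$$\Gamma_{ab}=\frac1{32}\sum_{i=1}^k\psi_{ab}(O_i),\qquad\mathcal K(\alpha)=\sum_a\alpha_a\log\frac{\alpha_a}{\omega_a},$$
$$D(\alpha,\beta)=\sum_{a,b}\alpha_a\beta_b\Gamma_{ab}+\mathcal K(\alpha)-\mathcal K(\beta).$$
The function $D$ is continuous and antisymmetric. In a fixed enumeration, let $\hat\alpha$ be the first rational probability vector at which $\max_\beta D(\alpha,\beta)$ is within one of its minimum. Let $\hat a$ be the first index for which $\sqrt{f_a}$ is closest in $L_2$ to $\bar u=\sum_b\hat\alpha_b\sqrt{f_b}$. These choices are Borel, also when the candidates and weights are Borel functions of earlier data.

For the analysis, let $\alpha_a$ be proportional to $\omega_ae^{-k\rho^2(f_a,g)}$, and put
$$x=t+\mathcal K(\alpha)+k\sum_a\alpha_a\rho^2(f_a,g)=t-\log\sum_a\omega_ae^{-k\rho^2(f_a,g)}.$$
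With $h_a=\rho_\pi^2(f_a,g)$, define
$$y_b=\sum_a\alpha_a\Big(\Gamma_{ab}-\frac{k(21h_a-h_b)}{256}\Big).$$
Jensen's inequality, independence and Lemma 2 give $\mathbb Ee^{y_b}\le1$. Hence $\sum_b\omega_be^{y_b}\le e^t$ with probability at least $1-e^{-t}$.

Work on this event. Jensen's inequality gives $\sum_b\beta_by_b-\mathcal K(\beta)\le t$ for every $\beta$. Since $h_a\le\rho^2(f_a,g)$,
$$D(\alpha,\beta)\le x-\frac k{256}\sum_b\beta_bh_b\quad\text{for every }\beta.\tag{13}$$
In particular $\max_\beta D(\alpha,\beta)\le x$, so $\max_\beta D(\hat\alpha,\beta)\le x+1$. Taking $\beta=\hat\alpha$ in (13) and using antisymmetry,
$$\frac k{256}\sum_b\hat\alpha_bh_b\le x+D(\hat\alpha,\alpha)\le2x+1.$$
Finally, the choice of $\hat a$ and Lemma 1(i) give
$$\rho^2(f_{\hat a},g)\le\sum_b\hat\alpha_b\|\sqrt{f_b}-\bar u\|_2^2+\|\bar u-\sqrt g\|_2^2=2\sum_b\hat\alpha_b\rho^2(f_b,g)\le\frac{512(2x+1)}{k\pi_0}.$$
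□

PROOF OF LEMMA 1.

*Part (i).* By the Cauchy–Schwarz inequality, $\sqrt{f[o]g[o]}\ge\int\sqrt{fg}\,dz_{s^c}$ for almost every $o=(s,z_s)$. Multiply by $\pi_s(z_s)$, integrate, and sum over $s$. By (A1), this gives $1-\rho_\pi^2\ge1-\rho^2$. For the lower bound, keep only the complete pattern in the definition of $\rho_\pi^2$.

*Part (ii).* Integration with respect to $\mu_\pi$ gives
$$\mathbb EL\le1,\qquad\mathbb E(1-\sqrt L)=\rho_\pi^2(f,g),\qquad\mathbb E(1-\sqrt L)^2\le2\rho_\pi^2(f,g).$$
Let $y=\theta+(1-\theta)\sqrt L$, so that $y\ge\theta$. Since $1/y=1+(1-y)+(1-y)^2/y$,
$$\mathbb E\frac1y\le1+\Big(1-\theta+\frac{2(1-\theta)^2}\theta\Big)\rho_\pi^2(f,g)\le1+\frac2\theta\rho^2(f,g).$$
□

PROOF OF LEMMA 2.

All integrals and norms refer to $\mu_\pi$. Put $u=\sqrt{g[\cdot]}$, $v=\sqrt{f_a[\cdot]}$, $v'=\sqrt{f_b[\cdot]}$, $c=(v+v')/2$, $r=u-c$ and $\psi=\psi_{ab}$. Then
$$\|r\|^2\le\tfrac12(\sqrt{h_a}+\sqrt{h_b})^2\le\tfrac32h_a+\tfrac34h_b.$$
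Since $\psi c=(v'-v)/2$ and $\|v\|=\|v'\|=1$, we have $\int\psi c^2=0$ and $2\int\psi cr=h_a-h_b$. Using $|\psi|\le1$,
$$\mathbb E\psi=\int\psi(c+r)^2\le h_a-h_b+\|r\|^2\le\tfrac52h_a-\tfrac14h_b.$$
Also $\|\psi u\|\le\frac12\|v'-v\|+\|r\|\le\sqrt2(\sqrt{h_a}+\sqrt{h_b})$, so $\mathbb E\psi^2\le4(h_a+h_b)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives
$$\mathbb Ee^{\psi/32}\le1+\frac{20h_a-2h_b}{256}+\frac{h_a+h_b}{256}\le\exp\Big\{\frac{21h_a-h_b}{256}\Big\}.$$
□

## References

Amortila, P., Cao, T. and Krishnamurthy, A. 2024. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. Conference on Learning Theory.

Baraud, Y. and Birgé, L. 2018. Rho-estimators revisited: general theory and applications. Ann. Statist. 46, 3767-3804.

Baraud, Y. and Birgé, L. 2020. Robust Bayes-like estimation: rho-Bayes estimation. Ann. Statist. 48, 3699-3720.

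Ben-David, S., Bie, A., Kamath, G. and Lechner, T. 2023. Distribution learnability and robustness. Advances in Neural Information Processing Systems 36; arXiv:2406.17814.

Blanc, G. 2026. Robust learning with optimal error. arXiv:2604.02555.

Bühlmann, P. 2014. Discussion of Big Bayes stories and BayesBag. Statist. Sci. 29, 91-94.

Chérief-Abdellatif, B.-E. and Näf, J. 2026. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Hopkins, M., Kane, D.M., Lovett, S. and Mahajan, G. 2022. Realizable learning is all you need. Conference on Learning Theory; arXiv:2111.04746.

Huggins, J.H. and Miller, J.W. 2019. Robust inference and model criticism using bagged posteriors. arXiv:1912.07104.

Khribch, E.M. and Alquier, P. 2026. Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325.

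Kim, A.K.H. and Samworth, R.J. 2016. Global rates of convergence in log-concave density estimation. Ann. Statist. 44, 2756-2779.

Kolmogorov, A.N. and Tikhomirov, V.M. 1961. ε-entropy and ε-capacity of sets in functional spaces. Amer. Math. Soc. Transl. (2) 17, 277-364.

Kur, G., Dagan, Y. and Rakhlin, A. 2019. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Le Cam, L. 1986. Asymptotic Methods in Statistical Decision Theory. Springer, New York.

Mojirsheibani, M., Manley, K. and Pouliot, W. 2017. On density and regression estimation with incomplete data. Comm. Statist. Theory Methods. DOI: 10.1080/03610926.2016.1277751.

Pollard, D. 1984. Convergence of Stochastic Processes. Springer, New York.

Robins, J.M. and Ritov, Y. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statist. Med. 16, 285-319.

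Rubin, D.B. 1976. Inference and missing data. Biometrika 63, 581-592.

Shamir, A. 1979. How to share a secret. Comm. ACM 22, 612-613.

van de Geer, S. 2000. Applications of Empirical Process Theory. Cambridge University Press, Cambridge.

Zou, Y., Hu, H., Kremling, G. and Näf, J. 2026. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
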